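# When the Flattest Classifier Is (Not) the Robust One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative flatness of the classification layer has been proposed as a source of adversarial robustness. We determine how much robustness it can deliver. Fix $m$ normalized features and at most $k$ classes, and suppose that some softmax head is robust with radius $\rho$. Comparing heads at equal, small training loss, we show that the worst-case radius of the *flattest* head is

$$\min_{1\le t\le k-1}\big(\Theta(\rho)\,t^{2/m}\big)^{t}\qquad (m\ge3).$$

The hidden constants are absolute for $k\le 2^{m^2}$ and differ by a factor $O(m)$ otherwise. With two classes, flatness finds the optimal radius. In a wide layer, every further class costs one more power of $\rho$. At fixed width, the radius bottoms out at $\exp(-\Theta(\rho^{-m/2}))$. The guarantee comes from a procedure that flattens any robust head while keeping a third of its radius, and the matching examples use at most three samples per class. We also give data on which enlarging the radius by a factor of four is possible, but raises the necessary sharpness from linear to exponential in $k$.

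## 1 Introduction

Neural networks can be fooled by small changes to their inputs, and flatness of the loss surface is a popular candidate for a remedy. Walter et al. (2025) study this idea by splitting a network into a feature extractor $\phi$ and a softmax head $w$. They give a robustness radius that grows as the relative sharpness of the head decreases. They also observe that sharpness is dominated by confidence, and argue that robustness beyond a small neighborhood requires sharp curvature away from the data.

This raises a question about the limits of the approach. Suppose we remove the effect of confidence and make the head as flat as possible. How much of the robustness that the features permit do we obtain? The answer limits every certificate that rewards flatness, since no sound certificate can exceed the true radius of the flattest head.

For two classes, we obtain all of it. A feature $\phi$ of class $y$ lies at distance

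$$\frac{\langle w_y-w_j,\phi\rangle}{\|w_y-w_j\|}$$

from the boundary with class $j$. The training loss fixes the smallest numerator, and flatness minimizes the only denominator.

With three classes, the denominators are coupled. Picture three regions that meet in a T, with samples at distance $\rho$ on both sides of the bar. The three row differences of $w$ sum to zero, and the two that form the bar are parallel up to an angle of order $\rho$. They must therefore be about $1/\rho$ times longer than the one that forms the stem. The flattest head has no reason to give these long differences a larger logit gap, so its radius drops to about $\rho^2$.

The main difficulty is to determine how often, and how strongly, this effect can compound among $k$ classes in $m$ dimensions. Our contributions are the following.

1. We prove that on every dataset, a head of radius $\rho$ can be replaced by a head of radius $\rho/3$ whose sharpness is bounded in terms of $\rho$, $k$ and $m$ alone. This yields a guarantee for the flattest head.
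2. We construct datasets that match this guarantee at every width $m\ge3$. Three features already suffice for an exponential gap.
3. We show that robustness can require exponentially large sharpness even when a flat and accurate head exists, and we determine the exponent.

## 2 Related Work

**Flatness & Robustness.** Relative flatness is due to Petzka et al. (2021), and Walter et al. (2025) apply it to adversarial examples. Granziol (2020) points out that cross-entropy curvature vanishes as the weights grow. Opazo (2026) shows that the certificate of Walter et al. omits a first-order term and that their measure changes when one vector is added to all rows, and repairs both problems. These works bound the loss around a given head. We compare the true radius of the flattest head with the best radius available, and do not rely on either certificate.

**Margins & Robustness.** For binary linear classifiers, minimum norm and maximal robustness coincide (see Faghri et al., 2021). For two-layer ReLU networks, margin maximization can lose a polynomial factor (Vardi et al., 2022; Frei et al., 2023). It is also known that the multiclass SVM (Crammer & Singer, 2001) need not maximize geometric margins (Tatsumi & Tanino, 2014). Our main result determines the worst case of this discrepancy.

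**Large Weights in Multiclass Models.** The closest result is a lemma of Diakonikolas et al. (2026). For a decision list on $m\ge k$ coordinates, they show that matching all boundary normals up to an angle $\varepsilon$ forces a weight ratio of order $(3\varepsilon)^{-(k-1)}$, and they deduce a perceptron lower bound. Geometric growth of the rows along a decision list, which also drives our examples, is thus known for wide layers. To our knowledge, the converse bound for all datasets, the dependence on the width in both directions, and the consequences for flatness are new.

We borrow three further ideas. The paraboloid lifting is standard for power diagrams (Aurenhammer, 1987). Our packing argument is in the spirit of Dudley's (1974) approximation of convex bodies. The weak feature in Section 6.2 follows Tsipras et al. (2019) and Nakkiran (2019).

## 3 Preliminaries

We consider models $f(x)=\operatorname{softmax}(w\phi(x))$ with a fixed feature extractor and a head $w\in\mathbb R^{k\times m}$ with rows $w_0,\dots,w_{k-1}$. A *dataset* $S$ is a list of $n$ pairs $(\phi,y)$ with $\|\phi\|=1$ in which all $k\ge2$ classes occur. Vector norms are Euclidean.

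### 3.1 Robustness of a Head

**Definition 1 (Margin and radius).** Let

$$\operatorname{mar}(w)=\min_{(\phi,y)\in S,\ j\ne y}\langle w_y-w_j,\phi\rangle .$$

A head is *correct* if $\operatorname{mar}(w)>0$. The *radius* of a correct head is

$$\operatorname{rad}(w)=\min_{(\phi,y)\in S,\ j\ne y}\frac{\langle w_y-w_j,\phi\rangle}{\|w_y-w_j\|}.$$

The radius is the distance in feature space from $S$ to the decision boundary. For an $L$-Lipschitz extractor, the input radius is at least $\operatorname{rad}(w)/L$. For the identity extractor the two radii agree, so all our examples are also examples in input space.

The loss-change robustness of Walter et al. leads to the same quantity for confident heads. If $\delta<\operatorname{rad}(w)$, the loss of $sw$ tends to zero uniformly on the $\delta$-balls around the samples as $s\to\infty$. If $\delta\ge\operatorname{rad}(w)$, one of these balls contains a point of loss at least $\log2$.

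### 3.2 Relative Sharpness

Let $\mathcal L(w)$ be the mean cross-entropy on $S$, and write $\hat y=\operatorname{softmax}(w\phi)$. We use relative sharpness with the squared Frobenius norm, as in the Taylor bound of Walter et al.:

$$\kappa(w)=\|w\|_F^2\operatorname{Tr}\nabla^2\mathcal L(w)=\frac{\|w\|_F^2}{n}\sum_{(\phi,y)\in S}\big(1-\|\hat y\|^2\big).$$

At a single unit feature, this measure is an upper bound on the unsimplified measure of Petzka et al.,

$$\kappa_{\rm ex}(w,\phi)=\sum_{i<j}\hat y_i\hat y_j\|w_i-w_j\|^2 .$$

We also write $\operatorname{diam}(w)=\max_{i,j}\|w_i-w_j\|$, which is at most $\sqrt2\,\|w\|_F$.

## 4 What Is Left of Flatness Without Confidence?

Scaling up a correct head sends $\kappa$ to zero and leaves its radius unchanged. A meaningful comparison must therefore hold confidence fixed, which we do by comparing heads of equal training loss. The scale-free quantity that remains is

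$$\bar\kappa(w)=\frac{\|w\|_F^2}{\operatorname{mar}(w)^2}.$$

**Lemma 2.** *Let $S$ admit a correct head. As $\eta\to0$, uniformly over all heads with $\mathcal L(w)=\eta$,*

$$\kappa(w)=(2+o(1))\,\eta\log^2(1/\eta)\,\bar\kappa(w).$$

*Among correct heads, $\bar\kappa$ has a unique minimizer $w^\flat$ of margin one. For small $\eta$, minimizers $w_\eta$ of $\kappa$ subject to $\mathcal L=\eta$ exist. They converge in direction to $w^\flat$, and $\operatorname{rad}(w_\eta)\to\operatorname{rad}(w^\flat)$.*

The proof is in Appendix A.1.

**Definition 3 (Flattest head).** We call $\bar\kappa$ the *normalized sharpness* and $w^\flat$ the *flattest head* on $S$.

The flattest head is the hard-margin multiclass SVM. It is also the familiar limit of vanishing weight decay (Rosset et al., 2003) and of gradient descent (Soudry et al., 2018). Normalized sharpness certifies a radius for every head, and at the flattest head this certificate is nearly exact.

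**Lemma 4.** *Every correct head satisfies $\operatorname{rad}(w)\ge(2\bar\kappa(w))^{-1/2}$. The flattest head also satisfies $\operatorname{rad}(w^\flat)\le k^{3/2}\bar\kappa(w^\flat)^{-1/2}$.*

We prove this in Appendix A.2. For $k=2$ and $w_0=-w_1$, the first inequality is an equality, so the flattest head is a most robust head.

## 5 Connecting the Flattest Head to the Most Robust Head

Let $R_{k,m}(\rho)$ be the infimum of $\operatorname{rad}(w^\flat)$ over all datasets in $\mathbb R^m$ that have at most $k$ classes and admit a head of radius at least $\rho$. This is the strongest guarantee that minimizing sharpness can give. Define

$$\Gamma_{k,m}(\rho)=\min_{t\in\{1,\dots,k-1\}}\big(\rho\,t^{2/m}\big)^t .$$

**Proposition 5 (Main result).** *For all $m\ge3$, $k\ge2$ and $0<\rho\le1/C$,*

$$\Gamma_{k,m}(c\rho)\ \le\ R_{k,m}(\rho)\ \le\ \Gamma_{k,m}(C\rho).$$

*Here $c>0$ is an absolute constant. The constant $C$ is absolute if $k\le2^{m^2}$, and is $O(m)$ in general.*

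Two regimes are worth spelling out. If $m\ge\log_2k$, then $t^{2/m}\le4$, and for $\rho$ below an absolute constant,

$$R_{k,m}(\rho)=\big(\Theta(\rho)\big)^{k-1}.$$

If $m$ is fixed and $k$ is unrestricted, the minimum defining $\Gamma_{k,m}(\rho)$ is attained near $t=\rho^{-m/2}/e$. As $\rho\to0$, this gives

$$\inf_k R_{k,m}(\rho)=\exp\!\big(-\Theta_m(\rho^{-m/2})\big).$$

The rest of this section explains the guarantee, and Section 6 gives the examples. Appendix A.6 combines them.

**Flattening a robust head.** By Lemma 4, it suffices to exhibit one correct head of moderate sharpness. We obtain one that is also robust.

**Proposition 6.** *Let $m\ge2$, and let $S$ have $k$ classes and admit a head of radius at least $\rho>0$. With $c_0=4\cdot10^{-6}$, there is a head $w$ such that*

$$\operatorname{rad}(w)\ge\rho/3\qquad\text{and}\qquad\bar\kappa(w)\le\Gamma_{k,m}(c_0\rho)^{-2}.$$

The given head may have rows on arbitrarily different scales. We place one row at the origin, sort the others by length, and shrink each gap between consecutive scales as far as the samples allow. Summing the resulting heads over all choices of origin gives every class a good margin. The details are in Appendix A.4.

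**Bounding the remaining gaps.** A gap can resist shrinking only if some sample prevents it. Such a sample lies at height $h$ along a direction in which all samples from earlier gaps have height at most $h/2$, and it permits a gap of size $O(h/\rho)$. The width limits how many such samples exist.

**Lemma 7.** *Let $m\ge2$, and let $u_t,\phi_t\in\mathbb R^m$ be unit vectors for $t=1,\dots,T$. Suppose that $h_t=\langle u_t,\phi_t\rangle>0$ and that $\langle u_t,\phi_s\rangle\le h_t/2$ whenever $s<t$. Then*

$$\sum_{t=1}^T(h_t/33)^{m/2}\le1,\qquad\text{and hence}\qquad\prod_{t=1}^Th_t\le\big(33\,T^{-2/m}\big)^T .$$

Each pair reserves its own lens on the sphere, with thickness of order $h_t$ and extent of order $\sqrt{h_t}$ in the other $m-2$ directions. This is the source of the exponent $m/2$. The proof is in Appendix A.3.

## 6 From Bounds to Examples

### 6.1 The Guarantee Is Attained at Every Width

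**Proposition 8.** *Let $m\ge3$, $k\ge2$ and $t=k-1$. Let $B=24m$; if $k\le2^{m^2}$, we may instead take $B=6\cdot2^{12}$. Suppose that $0<520B\rho\,t^{2/m}\le1$. Then there is a dataset in $\mathbb R^m$ with $k$ classes and $3t$ samples that admits a head of radius at least $\rho$, and on which every correct head satisfies*

$$\frac{\operatorname{diam}(w)}{\operatorname{mar}(w)}\ \ge\ \big(520B\rho\,t^{2/m}\big)^{-t}.$$

**Chaining junctions.** The classes are caps of depth about $h$ cut from a paraboloid. We arrange them so that the bar of each T-junction is the stem of the next. Every junction then multiplies the logit gaps by a factor of order $h/\rho$.

A layer holds about $h^{-(m-2)/2}$ caps, and there is room for about $1/h$ layers. We can therefore take $h\approx k^{-2/m}$, which matches Lemma 7. Appendix A.5 orders the caps so that no later class covers an earlier junction.

**Consequences for certificates.** Consider any radius certificate that is sound for the heads of loss $\eta$ and depends on the head only through a nonincreasing function of $\kappa$. It may depend on $\eta$ and on the features in any way. It cannot assign any of these heads more than $\operatorname{rad}(w_\eta)$.

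On the datasets that prove Proposition 5, this is at most $\Gamma_{k,m}(C\rho)+o(1)$ as $\eta\to0$, even for a head whose true radius is $\rho$. The failure also need not be confined to a rare sample. Repeating the most fragile sample leaves $w^\flat$ unchanged and makes any desired fraction below one of the data fragile.

### 6.2 Sharpness Can Be Necessary

One might hope to recover robustness by settling for a nearly flattest head. The next result rules this out.

**Proposition 9.** *There is an absolute constant $C$ with the following property. For all $k\ge2$, $0<\rho\le1/C$ and $0<\sigma\le\rho/6$, there is a dataset with $k$ classes and $O(\log k)$ features on which:*

1. *some head has radius at least $\rho$;*
2. *some head has radius at least $\sigma/2$ and $\bar\kappa\le4k/\sigma^2$;*
3. *every head $w$ of radius at least $2\sigma$ has $\bar\kappa(w)\ge(C\rho)^{-2(k-1)}$, and at some unit feature $\phi$ on its decision boundary,*
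$$\kappa_{\rm ex}(w,\phi)\ge\operatorname{mar}(w)^2\,(C\rho)^{-2(k-1)}.$$

The proof, in Appendix A.7, appends a weak feature of size $\sigma$ that reveals the label. The exponent for $\bar\kappa$ is optimal, because Proposition 6 attains radius $\rho/3\ge2\sigma$ with $\bar\kappa\le(c_0\rho)^{-2(k-1)}$.

For constant $\rho$ and $\sigma$, a fourfold increase of the radius raises the necessary sharpness from $O(k)$ to $2^{\Omega(k)}$. For $\sigma=(C\rho)^{(k-1)/2}$, with $C\rho<1$ fixed and $k$ large, all heads within an exponential factor of the flattest have an exponentially small radius.

The bound on $\kappa_{\rm ex}$ gives a quantitative form to the suggestion of Walter et al. that robustness needs sharp curvature away from the data. It is unaffected by common shifts of the rows, and raising the confidence only increases it.

## 7 Discussion & Conclusion

We determined the worst-case share of the available robustness that flattening the head recovers. Confidence is one obstacle, but a second one remains after confidence is fixed. A softmax head encodes all pairwise boundaries in only $k$ vectors, and the angles between the boundaries can force these vectors onto exponentially different scales. Flatness then settles for the same logit gap at the largest scale as at the smallest.

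Our results concern fixed, normalized features and worst-case datasets, and we have not optimized the constants. We do not claim that trained extractors typically produce such features. Beyond $2^{m^2}$ classes, the two sides of Proposition 5 differ by a factor $O(m)$ in the base. Within this scope, a better guarantee for flat heads requires information about how the classes are arranged, beyond their number, the width, and the attainable radius.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Lemma 2

Let $\mathcal L(w)=\eta\le1/(4n)$. Each sample has loss $\ell\le n\eta$. Put $q=1-\hat y_y=1-e^{-\ell}$, so that $\ell-\ell^2/2\le q\le\ell$. Since

$$2q(1-q)\le1-\|\hat y\|^2\le2q,$$

we get $2\ell(1-2\ell)\le1-\|\hat y\|^2\le2\ell$. Averaging over the samples gives

$$2\eta(1-2n\eta)\|w\|_F^2\le\kappa(w)\le2\eta\|w\|_F^2. \tag{1}$$

Moreover, $\log(1+e^{-\operatorname{mar}(w)})\le n\eta$ and $\eta\le ke^{-\operatorname{mar}(w)}$. Hence

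$$0<\log\frac1{2n\eta}\le\operatorname{mar}(w)\le\log\frac k\eta .$$

Together with (1), this proves the asymptotic formula.

Minimizing $\bar\kappa$ amounts to minimizing $\|w\|_F^2$ on the nonempty closed convex set $\{\operatorname{mar}\ge1\}$. The minimizer $w^\flat$ is unique and has margin one.

The closed set $\{\mathcal L=\eta\}$ contains a positive multiple of $w^\flat$, and $\kappa$ is coercive on it by (1). So $w_\eta$ exists. Comparing it with that multiple gives $\bar\kappa(w_\eta)\to\bar\kappa(w^\flat)$. Compactness and uniqueness then give $w_\eta/\operatorname{mar}(w_\eta)\to w^\flat$. Finally, the radius is scale-invariant and continuous on correct heads. ∎

### A.2 Proof of Lemma 4

The first claim follows from $\|w_y-w_j\|\le\sqrt2\,\|w\|_F$.

For the second, write $w=w^\flat$. Join classes $y$ and $j$ by an edge if $\langle w_y-w_j,\phi\rangle=1$ for some sample $(\phi,y)$. Let $\Lambda$ be the largest value of $\|w_y-w_j\|$ over the edges. Then $\operatorname{rad}(w)\le1/\Lambda$.

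Adding a sufficiently small vector to all rows of one connected component preserves $\operatorname{mar}\ge1$. Indeed, only constraints between different components change, and these are slack. Minimality of $\|w\|_F$ therefore forces the rows of each component to have mean zero.

Rows in one component are within $(k-1)\Lambda$ of each other, so every row has norm at most $k\Lambda$. Thus $\bar\kappa(w)^{1/2}=\|w\|_F\le k^{3/2}\Lambda$. ∎

### A.3 Proof of Lemma 7

Define the cones

$$A_t=\Big\{z\ne0:\ \angle(z,\phi_t)<\frac\pi4,\quad\angle(z,u_t)<\frac\pi4-\arcsin\frac{h_t}2\Big\}.$$

If $z\in A_s\cap A_t$ with $s<t$, then $\angle(u_t,\phi_s)<\pi/2-\arcsin(h_t/2)$. This contradicts $\langle u_t,\phi_s\rangle\le h_t/2$, so the cones are disjoint. It remains to show that $A_t$ has standard Gaussian measure at least $(h_t/33)^{m/2}$.

Drop the index $t$, and let $E$ be a plane through the origin containing $u$ and $\phi$. Put

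$$a=\frac\pi4-\arcsin\frac h2-\frac h8,\qquad b=\frac\pi4-\frac h8 .$$

Since $h\le1$, we have $b\ge a\ge\pi/12-1/8$. In particular, $2a>1/4$ and $\sin b\ge\sin a>1/8$.

The unit vectors of $E$ within angle $a$ of $u$ and within angle $b$ of $\phi$ form an arc $I$. As $\angle(u,\phi)=\pi/2-\arcsin h$, its length is

$$\min\Big\{2a,\ \arcsin h-\arcsin\frac h2-\frac h4\Big\}\ge\frac h4 .$$

Decompose $z=z_E+z_\perp$. Suppose that $z_E/\|z_E\|\in I$ and $\|z_\perp\|^2\le\frac h{32}\|z_E\|^2$. Then

$$\cos\angle(z,u)\ge\frac{\cos a}{\sqrt{1+h/32}}\ge\cos a-\frac h{64}>\cos\Big(a+\frac h8\Big).$$

The same calculation applies to $\phi$ and $b$, so $z\in A_t$.

For Gaussian $z$, the direction of $z_E$, its length, and $z_\perp$ are independent. Also $\Pr(\|z_E\|^2\ge x)=e^{-x/2}$. The event above therefore has probability at least

$$\frac h{8\pi}\,\mathbb E\,e^{-16\|z_\perp\|^2/h}=\frac h{8\pi}\Big(1+\frac{32}h\Big)^{-(m-2)/2}\ge\Big(\frac h{33}\Big)^{m/2}.$$

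This proves the bound on the sum. The bound on the product follows from the inequality of arithmetic and geometric means. ∎

### A.4 Proof of Proposition 6

Let $v$ have radius at least $\rho$, so that $\rho\le1$. Its rows are distinct because all classes occur.

**Step 1: Rescaling around one class.** Fix a base class and label it $0$. Subtract its row from all rows, and label the other classes so that

$$0=\|v_0\|<\|v_1\|\le\dots\le\|v_{k-1}\|.$$

Every sample $(\phi,y)$ then satisfies

$$\langle v_y,\phi\rangle\ge\rho\|v_y\|. \tag{2}$$

We set $w_0=0$ and $w_j=\lambda_jv_j$, starting with $\lambda_1=1/\|v_1\|$. For $j\ge2$, let $\mu_j$ be the least number $\mu$ such that

$$\mu\|v_j\|\ge2\|w_{j-1}\| \tag{3}$$

and

$$\mu\langle v_y,\phi\rangle\ge2\langle w_i,\phi\rangle\quad\text{for all } i<j \text{ and all samples } (\phi,y) \text{ with } y\ge j. \tag{4}$$

By (2), $\mu_j$ is finite, and by (3) it is positive. Put $\lambda_j=\min\{\lambda_{j-1},\mu_j\}$. The factors $\lambda_j$ are nonincreasing. The norms $N_j=\|w_j\|$ are nondecreasing, by the ordering if $\lambda_j=\lambda_{j-1}$ and by (3) otherwise. Also $N_1=1$.

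**Step 2: The radius survives.** Consider classes $i<l$. If $i=0$ or $\lambda_i=\lambda_l$, then $w_l-w_i$ is a positive multiple of $v_l-v_i$, and this boundary is unchanged.

Otherwise, let $j\in(i,l]$ be the last index with $\lambda_j<\lambda_{j-1}$. Then $\lambda_l=\mu_j$. By (3), $N_l\ge2N_i$, and so $\|w_l-w_i\|\le\frac32N_l$. For a sample of class $l$, (4) and (2) give

$$\langle w_l-w_i,\phi\rangle\ge\tfrac12\langle w_l,\phi\rangle\ge\tfrac\rho2N_l .$$

For a sample of class $i$, we use $\langle v_i,\phi\rangle\ge0$ and $\lambda_i\ge\lambda_l$ to get

$$\langle w_i-w_l,\phi\rangle\ge\lambda_l\langle v_i-v_l,\phi\rangle\ge\rho\lambda_l\big(\|v_l\|-\|v_i\|\big)\ge\rho(N_l-N_i)\ge\tfrac\rho2N_l .$$

Hence $\operatorname{rad}(w)\ge\rho/3$. In particular, every sample satisfies

$$F(\phi):=\max_j\langle w_j,\phi\rangle=\langle w_y,\phi\rangle\ge\rho N_y .$$

Samples of the base class have all logit gaps at least $\rho N_1=\rho$.

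**Step 3: Every scale has a witness.** We claim that for each $j\ge2$ there are a sample $\phi$ and a class $i$ with

$$F(\phi)\ge\rho N_j,\qquad\langle w_i,\phi\rangle\ge\tfrac12F(\phi),\qquad N_i\le2N_{j-1}. \tag{5}$$

At $\mu=\mu_j$, one of the constraints holds with equality. If it is (3), then $N_j\le2N_{j-1}$, and we take $i=j$ and any sample of class $j$. If it is (4), we take the corresponding $i<j$ and $(\phi,y)$. Then $y\ge j$, and

$$F(\phi)=\lambda_y\langle v_y,\phi\rangle\le\mu_j\langle v_y,\phi\rangle=2\langle w_i,\phi\rangle .$$

This proves the claim.

**Step 4: Counting scales.** Put $F_0=\rho$. For $t=1,2,\dots$, as long as $\rho N_{k-1}\ge4F_{t-1}$, let $j_t$ be the first index with $\rho N_{j_t}\ge4F_{t-1}$. Choose a witness $(\phi_t,i_t)$ for $j_t$, and put $F_t=F(\phi_t)$.

We have $j_1\ge2$ and $F_t\ge\rho N_{j_t}\ge4F_{t-1}$. The indices $j_t$ therefore increase strictly, and the process stops after $T\le k-2$ steps.

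Let $u_t=w_{i_t}/N_{i_t}$ and $h_t=\langle u_t,\phi_t\rangle$. By (5) and the minimality of $j_t$,

$$h_t\ge\frac{F_t}{4N_{j_t-1}}\ge\frac{\rho F_t}{16F_{t-1}} .$$

For $1\le s<t$, we have

$$\langle w_{i_t},\phi_s\rangle\le F_s\le\tfrac14F_t\le\tfrac12\langle w_{i_t},\phi_t\rangle .$$

So Lemma 7 applies, and the stopping rule gives

$$N_{k-1}\le\frac{4F_T}{\rho}=4\prod_{t=1}^T\frac{F_t}{F_{t-1}}\le4\Big(\frac{528}{\rho\,T^{2/m}}\Big)^T .$$

The last power is read as $1$ if $T=0$.

Now put $t=T+1$ and $\rho'=\rho/1500$. Since $t^t/T^T\le et\le e^t$ and $2/m\le1$,

$$\frac{N_{k-1}}\rho\le\Big(\frac{528e}{\rho\,t^{2/m}}\Big)^t\le\frac1{\Gamma_{k,m}(\rho')}. \tag{6}$$

**Step 5: Summing over base classes.** Carry out Steps 1–4 for every base class $b$. Restore the original labels, call the resulting heads $w^{(b)}$, and let $w=\sum_bw^{(b)}$. For every sample $(\phi,y)$ and every $j\ne y$,

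$$\langle w_y-w_j,\phi\rangle\ge\frac\rho3\sum_b\big\|w^{(b)}_y-w^{(b)}_j\big\|\ge\frac\rho3\|w_y-w_j\| .$$

The head $w^{(y)}$ alone contributes at least $\rho$ to the left side. So $\operatorname{mar}(w)\ge\rho$ and $\operatorname{rad}(w)\ge\rho/3$. By (6),

$$\bar\kappa(w)^{1/2}\le k^{3/2}/\Gamma_{k,m}(\rho').$$

**Step 6: Absorbing the factor $k^{3/2}$.** Open $\rho$-balls around samples of different classes are disjoint and lie in the ball of radius $2$. Hence $k\le(2/\rho)^m$.

Let $t$ attain the minimum in $\Gamma_{k,m}(\rho')$. If $t<k-1$, comparison with $t+1$ gives $\rho'(e(t+1))^{2/m}\ge1$, and therefore $\sqrt k\le e(t+1)$. The last inequality also holds if $t=k-1$. Thus $k^{3/2}\le(2e)^{3t}\le161^t$, and

$$\Gamma_{k,m}(\rho')/k^{3/2}\ge\Gamma_{k,m}(\rho'/161)\ge\Gamma_{k,m}(c_0\rho).\qquad∎$$

### A.5 Proof of Proposition 8

Put $d=m-2$. We first choose the positions of the caps and then place the samples.

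**Definition 10 (Tour).** Let $\theta_0,\dots,\theta_{k-1}$ lie in the unit ball of $\mathbb R^d$, and let $r_0,\dots,r_{k-1}\in[0,1]$. Write

$$g_i(z)=\|z-\theta_i\|^2+r_i,\qquad s_i=\|\theta_i-\theta_{i-1}\|,\qquad\zeta_i=\tfrac13\theta_i+\tfrac23\theta_{i-1}.$$

The sequence is a *tour with clearance $h>0$* if the following hold for all $i\ge1$:

- **(T1)** $s_i^2\ge6h$ and $0\le r_i-r_{i-1}\le s_i^2/2$.
- **(T2)** For every $j>i$, the affine function $g_j-g_i$ is at least $h$ at both $\theta_i$ and $\zeta_i$.

Since $s_i\le2$, every tour has $h<1$.

**Lemma 11.** *For either choice of $B$ in Proposition 8, there is a tour with clearance $h\ge k^{-2/m}/B$.*

*Proof.* **One layer.** Suppose that $k\le2^{m^2}$, and let $s=k^{-1/d}$. By comparing volumes, a maximal $s$-separated subset of the unit ball has at least $k$ points. Take $k$ of them and set all $r_i=0$. Start anywhere, and always move to a nearest unvisited point.

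For $j>i$, the function $g_j-g_i$ is at least $s^2$ at $\theta_i$ and at least $0$ at $\theta_{i-1}$. It is therefore at least $s^2/3$ at $\zeta_i$. So this is a tour with clearance $h=s^2/6$. Finally,

$$s^2=k^{-2/m}\,k^{-4/(m(m-2))}\ge2^{-12}k^{-2/m}.$$

**Many layers.** For arbitrary $k$, let $Q=\lceil k^{1/m}\rceil\ge2$ and $s=1/(Q\sqrt d)$. The grid $s\{0,\dots,Q-1\}^d$ lies in the unit ball and has a Hamiltonian path with steps of length $s$. Walk back and forth along this path, starting at an endpoint $\theta_0$ with $r_0=0$.

Each sweep consists of $Q^d-1$ steps. Set $r_i=ls^2/2$ if step $i$ belongs to sweep $l$. The first $2Q^2$ sweeps have $r_i\le1$ and contain at least $Q^m\ge k$ steps. We keep the first $k-1$ steps.

Condition (T1) holds with $h=s^2/6\ge k^{-2/m}/(24m)$. For (T2), let $j>i$ and $G=g_j-g_i$. If $\theta_j\in\{\theta_i,\theta_{i-1}\}$, then step $j$ belongs to a later sweep than step $i$, so $r_j-r_i\ge s^2/2$. There are two cases.

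- If $\theta_j\ne\theta_{i-1}$, then $G(\theta_i)\ge s^2/2$ and $G(\theta_{i-1})\ge0$.
- If $\theta_j=\theta_{i-1}$, then $G(\theta_i)\ge3s^2/2$ and $G(\theta_{i-1})\ge-s^2/2$.

In both cases, $G(\zeta_i)\ge s^2/6$. ∎

**Lemma 12.** *Given a tour with clearance $h$ and $0<\rho\le h/260$, there is a dataset in $\mathbb R^m$ with $k$ classes and $3(k-1)$ samples that admits a head of radius at least $\rho$. Every correct head on it satisfies $\operatorname{diam}(w)/\operatorname{mar}(w)\ge(h/(260\rho))^{k-1}$.*

*Proof.* **Lifting.** Define the following vectors in $\mathbb R^d\times\mathbb R\times\mathbb R$:

$$u_j=\big(2\theta_j,\ 1,\ -\|\theta_j\|^2-r_j\big),\qquad X_i(z)=\big(z,\ g_i(z)-\|z\|^2,\ 1\big),\qquad\nu=(0,1,0).$$

Then $1\le\|u_j\|\le3$, $\langle u_j,\nu\rangle=1$, and $\langle u_j,X_i(z)\rangle=g_i(z)-g_j(z)$. For $1\le i\le k-1$, put

$$\bar p_i=X_i(\theta_i),\qquad\bar q_i=X_i(\zeta_i),\qquad\bar o_i=\tfrac18\bar p_i+\tfrac78\bar q_i .$$

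These three points are orthogonal to $u_i$. By (T2), they have inner product at most $-h$ with every $u_j$, $j>i$. By (T1),

$$\langle u_{i-1},\bar p_i\rangle=r_i-r_{i-1}-s_i^2\le-\frac{s_i^2}2,\qquad\langle u_{i-1},\bar o_i\rangle=r_i-r_{i-1}+\frac{s_i^2}6\ge\frac{s_i^2}6. \tag{7}$$

For $i\le k-2$, we also have

$$\langle u_{i-1},\bar p_{i+1}\rangle\ge-\|\theta_{i+1}-\theta_{i-1}\|^2\ge-2s_i^2-2s_{i+1}^2. \tag{8}$$

**The samples.** Let $\beta=13\rho\le h/20$. For $i\le k-2$, let $\tau_i=4\beta/s_{i+1}^2$, so that $\tau_i\le2\beta/(3h)\le1/30$. Define

$$
\begin{aligned}
p_i&=\bar p_i+\beta\nu,\qquad q_i=\bar q_i+\beta\nu &&(1\le i\le k-1),\\
o_i&=(1-\tau_i)\big(\tfrac18p_i+\tfrac78q_i\big)+\tau_i\,p_{i+1} &&(1\le i\le k-2),\\
o_{k-1}&=\tfrac18p_{k-1}+\tfrac78q_{k-1}-2\beta\nu .
\end{aligned}
$$

Give $p_i$ and $q_i$ the label $i$, and give $o_i$ the label $i-1$.

Since $0\le g_i(\theta_i),g_i(\zeta_i)\le25/9$, the barred points have norm at most $\sqrt{11}$. All the labeled points have last coordinate $1$, so their norms lie in $[1,4]$. The dataset consists of their normalizations.

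**A robust head.** We claim that every labeled point $X$ with label $y$ satisfies

$$\langle u_y,X\rangle\ge\beta\qquad\text{and}\qquad\langle u_j,X\rangle\le-\beta\quad(j>y). \tag{9}$$

For $p_i$ and $q_i$, this follows from $\beta-h\le-\beta$. For $o_{k-1}=\bar o_{k-1}-\beta\nu$, it follows from (7).

For $i\le k-2$, write $o_i=(1-\tau_i)\bar o_i+\tau_i\bar p_{i+1}+\beta\nu$. Then (T2), (7) and (8) give

$$
\begin{aligned}
\langle u_j,o_i\rangle&\le\beta-(1-\tau_i)h\le-\beta\qquad(j>i),\\
\langle u_i,o_i\rangle&\le\beta-\tau_is_{i+1}^2/2=-\beta,\\
\langle u_{i-1},o_i\rangle&\ge\beta+\Big(\frac{1-\tau_i}6-2\tau_i\Big)s_i^2-8\beta\ \ge\ \beta+\frac{17}{30}h-8\beta\ \ge\ \beta .
\end{aligned}
$$

This proves (9).

Now take $v_j=M^ju_j$ and let $M\to\infty$. The direction of $v_y-v_j$ tends to that of $u_y$ if $j<y$, and to that of $-u_j$ if $j>y$. By (9), the limit of $\operatorname{rad}(v)$ is at least $\beta/(3\cdot4)>\rho$. So a finite $M$ gives radius at least $\rho$.

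**Every correct head is large.** Let $w$ have margin one. Its logit gaps at the unnormalized points are also at least one. Put $a_i=w_i-w_{i-1}$ and $J_i=\langle a_i,p_i\rangle\ge1$.

Correctness gives $\langle a_i,q_i\rangle\ge0\ge\langle a_i,o_i\rangle$. For $i\le k-2$, the definition of $o_i$ therefore implies

$$-\langle a_i,p_{i+1}\rangle\ge\frac{1-\tau_i}{8\tau_i}J_i\ge\frac h{6\beta}J_i .$$

Class $i+1$ beats class $i-1$ at $p_{i+1}$, so

$$J_{i+1}=\langle w_{i+1}-w_{i-1},p_{i+1}\rangle-\langle a_i,p_{i+1}\rangle\ge\frac h{6\beta}J_i .$$

Finally, correctness at $o_{k-1}$ gives $2\beta\langle a_{k-1},\nu\rangle\ge J_{k-1}/8$. Altogether,

$$\operatorname{diam}(w)\ge\|a_{k-1}\|\ge\frac1{16\beta}\Big(\frac h{6\beta}\Big)^{k-2}\ge\Big(\frac h{260\rho}\Big)^{k-1}.\qquad∎$$

Proposition 8 follows from Lemmas 11 and 12, because $k^{2/m}\le2t^{2/m}$. ∎

### A.6 Proof of Proposition 5

Let $S$ have $k'\le k$ classes and admit radius $\rho$. Proposition 6, the minimality of $\bar\kappa(w^\flat)$ and Lemma 4 give

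$$\operatorname{rad}(w^\flat)\ge\Gamma_{k',m}(c_0\rho)/\sqrt2\ge\Gamma_{k,m}(c_0\rho/2).$$

This is the first inequality, with $c=c_0/2$.

For the second, let $C=2080B$, and let $t$ attain the minimum in $\Gamma_{k,m}(C\rho)$. This minimum is at most $C\rho\le1$, so $C\rho\,t^{2/m}\le1$. Hence Proposition 8 applies with $t+1$ classes. On its dataset, Lemma 4 gives

$$\operatorname{rad}(w^\flat)\le\sqrt2\,(t+1)^{3/2}\,\frac{\operatorname{mar}(w^\flat)}{\operatorname{diam}(w^\flat)}\le4^t\big(520B\rho\,t^{2/m}\big)^t=\Gamma_{k,m}(C\rho).\qquad∎$$

### A.7 Proof of Proposition 9

Let $t=k-1$. Apply Proposition 8 with width $\lceil\log_2k\rceil+2$ and radius $2\rho$. For an absolute constant $C_1$ and $\rho\le1/C_1$, we obtain a dataset $S'$ with a head $v$ of radius at least $2\rho$. Every correct head on $S'$ has $\operatorname{diam}/\operatorname{mar}\ge(C_1\rho)^{-t}$. We take $C=8C_1$.

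Choose unit vectors $b_0,\dots,b_{k-1}$ in $\lceil16\log k\rceil$ dimensions with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Define

$$S=\Big\{\big((\sqrt{1-\sigma^2}\,\phi,\ \sigma b_y),\ y\big):(\phi,y)\in S'\Big\}.$$

**Claim 1.** The head with rows $(v_j,0)$ has radius at least $2\rho\sqrt{1-\sigma^2}\ge\rho$.

**Claim 2.** The head with rows $(0,b_j)$ has squared norm $k$ and logit gaps $\sigma\|b_y-b_j\|^2/2$. Since $\|b_y-b_j\|\ge1$, both its margin and its radius are at least $\sigma/2$.

**Claim 3.** Let $w=(w',w'')$ have radius at least $2\sigma$ on $S$. The second block contributes at most $\sigma\|w_y-w_j\|$ to a logit gap, which is at most half of that gap. So $w'$ has margin at least $\operatorname{mar}(w)/2$ on $S'$. Using $2k^2\le8^t$, we get

$$\operatorname{diam}(w)\ge\operatorname{diam}(w')\ge\tfrac12\operatorname{mar}(w)(C_1\rho)^{-t}\ge k^2\operatorname{mar}(w)(C\rho)^{-t}. \tag{10}$$

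The bound on $\bar\kappa$ follows from $\|w\|_F\ge\operatorname{diam}(w)/\sqrt2$.

For the bound on $\kappa_{\rm ex}$, take two classes whose rows attain the diameter. Join a sample of one to a sample of the other by a path on the unit sphere. The closed sets on which the individual logits are maximal cover this connected path. The two classes are therefore linked by a chain of at most $k-1$ pairs, each of which ties for the largest logit somewhere on the path.

By the triangle inequality, one such pair $(i,j)$ has $\|w_i-w_j\|\ge\operatorname{diam}(w)/k$. At its tie, $\hat y_i=\hat y_j\ge1/k$. Hence $\kappa_{\rm ex}\ge\operatorname{diam}(w)^2/k^4$ there, and (10) completes the proof. ∎
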